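# A Short Global Stability Proof for the Cyclic Triangular Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three planar robots with a cyclic sensor graph, each descending the square of its squared-distance error, are known to converge to a prescribed non-degenerate triangle from every non-collinear initial position. This paper derives that result from one algebraic inequality. It shows that the formation error divided by the area of the triangle decays exponentially along every non-collinear trajectory. The proof needs no invariance principle, linearization, or analysis of the undesired equilibria. It gives the convergence rate $2h^2/5$, where $h$ is the smallest altitude of the target. The invariant set in Dörfler and Francis's formulation of the result needs a correction, which is also given.

## I. Introduction

In distance-based formation control, robots have to attain prescribed mutual distances using only the relative positions of their neighbours. Gradient control laws achieve this locally for infinitesimally rigid targets with undirected sensing [1]; see [2] for a recent local theory of directed sensing. The global question is harder because the closed loop has undesired equilibria.

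The standard test case is the triangle [3]–[6]. For the cyclic sensor graph and a non-degenerate target, Cao, Morse, Yu, Anderson, and Dasgupta [5] proved exponential convergence from all non-collinear initial positions, and they extended this to a class of control laws in [6]. Their argument is the closest to the present one, and the simplest earlier one known to me. It has four stages:

1. Every trajectory approaches the set of equilibria.
2. A case analysis shows that the sum of the errors is negative at the collinear equilibria.
3. The differential equation for the oriented area then excludes convergence to those equilibria.
4. A separate estimate near the target gives exponential convergence.

Dörfler and Francis [7] keep stages 1, 2, and 4, and replace stage 3 by an instability criterion for invariant manifolds. Extensions to larger undirected formations [8], [9] also proceed through the undesired equilibria.

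The present paper replaces all four stages by one inequality, valid on the whole state space, for the control law of [7]. The two differential identities to which it is applied are known from [5], [6]. The idea of expressing the error dynamics through squared lengths alone is also known; see, for example, [10]. The new step is to compare the dissipation at the current triangle with the same expression at the target triangle. Their difference is divisible by the sum of the errors, and this makes the ratio of error to area a strict Lyapunov function. I have not found this factorization or this Lyapunov function in earlier work.

The stability conclusions drawn from the final theorem of [7] all follow, with an explicit rate: separation from the collinear set, exponential stability, and the exact region of attraction. The particular set declared invariant in that theorem is not invariant in general. We give a counterexample and prove a corrected statement.

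Section II fixes the notation, and Section III proves the inequality. Section IV deduces the global result and compares it with [7]. Section V concludes.

## II. The Cyclic Formation of Three Robots

### A. Setup and Control Law

Indices are taken modulo 3. Robot $i$ has position $z_i\in\mathbb R^2$ and senses the *link* $e_i=z_{i+1}-z_i$. The vector $e=(e_1,e_2,e_3)$ lies in the *link space*
$$\mathcal L=\{e\in(\mathbb R^2)^3:\ e_1+e_2+e_3=0\}.$$
The desired lengths $d_1,d_2,d_3>0$ satisfy the strict triangle inequalities, so the target is not collinear, as is also required in [7]. Let $h>0$ be its smallest altitude, and put
$$\mu=\tfrac25h^2 .$$
With the errors $\psi_i=\|e_i\|^2-d_i^2$, the closed loop and the resulting link dynamics are
$$\dot z_i=\psi_ie_i,\qquad \dot e_i=\psi_{i+1}e_{i+1}-\psi_ie_i. \tag{1}$$
We write
$$\psi=(\psi_1,\psi_2,\psi_3),\qquad s=\psi_1+\psi_2+\psi_3,\qquad A=\det(e_1,e_2),$$
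so that $A$ is twice the oriented area. The compact *target formation* $\mathcal E=\{e\in\mathcal L:\psi=0\}$ and the closed *line set* $\mathcal N=\{e\in\mathcal L:A=0\}$ are disjoint. Invariance always refers to forward time.

### B. Two Known Identities

For $x\in\mathcal L$ define
$$D(x,\psi)=\sum_i\|\psi_{i+1}x_{i+1}-\psi_ix_i\|^2\ \ge 0 .$$
Differentiation along (1) gives
$$\frac{d}{dt}\|\psi\|^2=4\sum_i\langle\psi_ie_i,\ \psi_{i+1}e_{i+1}-\psi_ie_i\rangle=-2D(e,\psi), \tag{2}$$
$$\dot A=\det(\psi_2e_2-\psi_1e_1,\,e_2)+\det(e_1,\,\psi_3e_3-\psi_2e_2)=-sA. \tag{3}$$
By (2), the compact sets $\Omega(c)=\{e\in\mathcal L:\frac14\|\psi\|^2\le c\}$ are invariant, so solutions exist for all $t\ge0$. By (3), both $\mathcal N$ and its complement are invariant.

## III. A Dissipation Inequality

According to (3), the area shrinks only when $s>0$. The following lemma shows that the error then shrinks faster.

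**Lemma 3.1.** *For every $e\in\mathcal L$, with $\psi$ and $s$ evaluated at $e$,*
$$D(e,\psi)\ \ge\ (s+\mu)\,\|\psi\|^2. \tag{4}$$

*Proof.* Let $\sigma=\psi_1\psi_2+\psi_2\psi_3+\psi_3\psi_1$. For $x\in\mathcal L$, expand $D(x,\psi)$ using the law of cosines,
$$2\langle x_i,x_{i+1}\rangle=\|x_{i+2}\|^2-\|x_i\|^2-\|x_{i+1}\|^2 .$$
The coefficient of $\|x_1\|^2$ is $2\psi_1^2+\psi_1\psi_2+\psi_1\psi_3-\psi_2\psi_3=2s\psi_1-\sigma$. By cyclic symmetry,
$$D(x,\psi)=\sum_i(2s\psi_i-\sigma)\|x_i\|^2 .$$
Fix a target triangle $e^*\in\mathcal E$. Since $\|e_i\|^2-\|e_i^*\|^2=\psi_i$, we obtain
$$D(e,\psi)=D(e^*,\psi)+sP,\qquad P=2\|\psi\|^2-\sigma=\tfrac52\|\psi\|^2-\tfrac12s^2. \tag{5}$$
From $0\le s^2\le3\|\psi\|^2$ we have $\|\psi\|^2\le P\le\frac52\|\psi\|^2$.

The component of $\psi_{i+1}e^*_{i+1}-\psi_ie^*_i$ orthogonal to $e^*_{i+1}$ has length $|\psi_i|$ times an altitude of the target. Hence $D(e^*,\psi)\ge h^2\|\psi\|^2\ge\mu P$, and (5) gives $D(e,\psi)\ge(s+\mu)P$. This implies (4) if $s+\mu\ge0$. Otherwise (4) holds because $D\ge0$. ∎

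## IV. Global Stability of the Triangle

### A. The Exact Region of Attraction

For $\epsilon>0$ let
$$\mathcal T_\epsilon=\{e\in\mathcal L:\ |A|<\epsilon\|\psi\|\}.$$
Since $\psi\neq0$ on $\mathcal N$, these sets are open neighbourhoods of $\mathcal N$. They decrease to $\mathcal N$ as $\epsilon\downarrow0$.

**Theorem 4.1.** *Consider (1), where $d_1,d_2,d_3$ satisfy the strict triangle inequalities.*

*(a) If $e(0)\notin\mathcal N$, then for all $t\ge0$*
$$\frac{\|\psi(t)\|}{|A(t)|}\le\frac{\|\psi(0)\|}{|A(0)|}\exp(-\mu t).$$

*(b) For all $c,\epsilon>0$, the set $\mathcal K=\Omega(c)\setminus\mathcal T_\epsilon$ is compact, invariant, and at a positive distance from $\mathcal N$. Every non-collinear $e$ belongs to such a set.*

*(c) For each such $\mathcal K$ there is a constant $C$ with the following property. If $e(0)\in\mathcal K$, then $z(t)$ converges to a triangle $z_\infty$ with the desired side lengths, and for all $t\geq 0$*
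$$\|z(t)-z_\infty\|+\operatorname{dist}(e(t),\mathcal E)\le C\operatorname{dist}(e(0),\mathcal E)\exp(-\mu t).$$

*In particular, $\mathcal E$ is exponentially stable, and its region of attraction is exactly $\mathcal L\setminus\mathcal N$.*

*Proof.* (a) On the invariant set $\mathcal L\setminus\mathcal N$ put $U=\|\psi\|^2/A^2$. By (2), (3), and (4),
$$\dot U=-\frac{2}{A^2}\Bigl(D(e,\psi)-s\|\psi\|^2\Bigr)\le-2\mu U .$$
Integrate and take square roots.

(b) The set $\mathcal K$ is compact and misses the closed set $\mathcal N$, so their distance is positive. It consists of the non-collinear points with $\|\psi\|^2\le4c$ and $U\le\epsilon^{-2}$. The flow preserves both inequalities, and any non-collinear point satisfies them for suitable $c$ and $\epsilon$.

(c) On $\mathcal K$, the function $|A|$ lies between two positive constants and $\|e\|$ is bounded. Also, $\psi$ vanishes on $\mathcal E$ and is Lipschitz on bounded sets. Thus (a) gives, with constants depending only on $\mathcal K$,
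$$\|\dot z(t)\|\le C_1\|\psi(t)\|\le C_2\operatorname{dist}(e(0),\mathcal E)\exp(-\mu t).$$
Integration over $[t,\infty)$ yields the limit $z_\infty$ and the bound on $\|z(t)-z_\infty\|$. As $\psi(t)\to0$, the links of $z_\infty$ lie in $\mathcal E$, and so $\operatorname{dist}(e(t),\mathcal E)\le2\|z(t)-z_\infty\|$.

Finally, a collinear trajectory stays in $\mathcal N$, which is at a positive distance from $\mathcal E$. ∎

This completes the stability proof. Nothing below is needed for it.

### B. Comparison with the Earlier Invariance Statement

Let $\bar{\mathcal X}_\delta$ be the closed ball of radius $\delta$ about $e=0$. Let $\bar{\mathcal S}_\delta$ be the closure of the set of points $p+\tau n$, where $p\in\Omega(c)$ is a nonzero collinear equilibrium of the link dynamics, $n\in\mathcal L$ is a unit normal to $\mathcal N$ at $p$, and $0<\tau\le\delta$. For $\Omega(c)$ meeting $\mathcal N$, Theorem 4.1 of [7] asserts that
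$$\Omega(c)\setminus(\mathcal N\cup\bar{\mathcal S}_\delta\cup\bar{\mathcal X}_\delta) \tag{6}$$
is invariant for all small $\delta$. Read literally, this is false, because trajectories can cross $\bar{\mathcal S}_\delta$ sideways.

**Example 4.1.** Take $d_1=d_2=d_3=1$, $c\ge\frac14$, and $0<\delta\le1$. A nonzero collinear equilibrium has links $p_i=x_iu$, where $\|u\|=1$, $\sum x_i=0$, and $x_i^3-x_i$ is independent of $i$. Two of the numbers differ, say $x_i\ne x_j$. Then $x_i^2+x_ix_j+x_j^2=1$, which means $\sum_k x_k^2=2$.

A normal vector at $p$ has links $w_iv$, with $v\perp u$ and $\sum w_i=\sum x_iw_i=0$. Hence at $e=p+\tau n$ the matrix $\sum e_ie_i^T$ maps $u$ to $2u$. It follows that
$$g(e)=\det\Bigl(\sum_i e_ie_i^T-2I\Bigr)=3A^2-2\|e\|^2+4$$
vanishes on $\bar{\mathcal S}_\delta$. For $0<y\le\delta/\sqrt6$, the point
$$e_1=(0,2y),\qquad e_2=(1,-y),\qquad e_3=(-1,-y)$$
lies in $\bar{\mathcal S}_\delta$. At this point (1) gives $\frac{d}{dt}A^2=8y^2-48y^4$ and $\frac{d}{dt}\|e\|^2=6y^2-54y^4$, so
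$$\dot g=12y^2(1-3y^2)>0 .$$
The point also satisfies the open conditions $A\ne0$, $\|e\|>\delta$, and $\|\psi\|<1$. Slightly earlier, its trajectory therefore had $g<0$ and lay in (6). Thus (6) is not invariant.

Theorem 4.1(b) repairs the statement by removing the arbitrarily thin neighbourhood $\mathcal T_\epsilon$ instead. All three sets removed in (6) lie within distance $\delta$ of $\mathcal N$. Hence, for every $\delta<\operatorname{dist}(\mathcal K,\mathcal N)$, all trajectories starting in $\mathcal K$ stay uniformly away from them. This is the separation property used in [7].

**Remark 4.1.** If $\bar{\mathcal S}_\delta$ is omitted from (6), the remaining set is invariant for small $\delta$. Indeed, $\frac12\frac{d}{dt}\|e\|^2$ equals
$$(2d_1^2+d_3^2)\|e_1\|^2+(d_1^2-d_2^2+3d_3^2)\langle e_1,e_2\rangle+(d_2^2+2d_3^2)\|e_2\|^2+O(\|e\|^4).$$
The quadratic part has discriminant $\sum d_i^4-10\sum_{i<j}d_i^2d_j^2$. This is negative, since $\sum d_i^4<2\sum_{i<j}d_i^2d_j^2$ by Heron's formula. So $\|e\|$ is strictly increasing on all small spheres about the origin, and no trajectory enters $\bar{\mathcal X}_\delta$.

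### C. Further Remarks

(i) *Undesired equilibria.* At an equilibrium of the link dynamics outside $\mathcal E$ we have $D(e,\psi)=0$ and $\psi\neq0$. Then (4) gives $s\le-\mu$, and (3) forces $A=0$. Thus the sign condition of [5, Lemma 6], an input to the earlier proofs, follows here in quantitative form.

(ii) *The manifold criterion.* The general criterion [7, Theorem 3.1] was not used above. For completeness, here is its linearization proof in shortened form. Let $\mathcal M=F^{-1}(0)$ be invariant for $\dot x=f(x)$, where $f$ and $F$ are $C^1$ and $F_x$ has full row rank on $\mathcal M$. Suppose that $F_x(f_x+f_x^T)F_x^T$ is positive definite on a compact subset of $\mathcal M$. The pairs $(p,n)$, with $p$ in that subset and $n\in\operatorname{Im}F_x(p)^T$ a unit normal, form a compact set on which $n^Tf_x(p)n>0$. Since $\langle f(p),n\rangle=0$,
$$\frac1\epsilon\langle f(p+\epsilon n),n\rangle=\int_0^1n^Tf_x(p+\tau\epsilon n)\,n\,d\tau\ \longrightarrow\ n^Tf_x(p)n$$
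uniformly as $\epsilon\downarrow0$. Hence $\langle f(p+\epsilon n),n\rangle>0$ for all these pairs and all $\epsilon$ in some interval $(0,\epsilon^*]$. This is the overflowing invariance asserted by the criterion.

(iii) *Switching sensor graphs.* Consider $\dot z_i=\alpha\psi_ie_i-\beta\psi_{i-1}e_{i-1}$, where $(\alpha,\beta)$ is piecewise constant in time with values $(1,0)$, $(0,1)$, or $(1,1)$. These values describe the cycle, the reversed cycle, and the undirected triangle. The same differentiations give (2) and (3) with the right-hand sides multiplied by $\alpha+\beta\ge1$. Theorem 4.1 therefore holds, with the same proof, under arbitrary switching among these three graphs. This covers part of an extension suggested in [7].

## V. Conclusion

For the cyclic triangle with control law (1) and a non-degenerate target, the function $\|\psi\|^2/A^2$ decays exponentially at all non-collinear configurations. This gives separation from the line set, the exact region of attraction, and an explicit rate in a single argument. The factorization (5) uses the specific form of (1), and no claim is made for the more general control laws of [6] or for larger formations.
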